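\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\calF}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\calR}{\mathcal R}
\newcommand{\reg}{\mathsf{Reg}}
\newcommand{\uD}{\underline D}
\newcommand{\uF}{\underline F}
\newcommand{\dd}{\mathsf d}
\allowdisplaybreaks

\title{The Minimax Regret of Combinatorial Multi-Armed Bandit\\ with General Reward Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of the stochastic combinatorial multi-armed bandit (CMAB) with independent arms and a general monotone reward in $[0,M]$. With $m$ arms, super arms of size at most $K$ and $T$ rounds, it is $\Theta(M\min\{T,\sqrt{mT\ln(2K)}\})$. The best earlier bounds were $O(M\sqrt{mT}\ln^{3/2}T)$ and $\Omega(M\sqrt{mT})$, so no logarithm of $T$ is needed, while a logarithm of $K$ is. Up to an additive term independent of $T$, we attain the optimal rate with at most one call per round to any offline approximation oracle. Our algorithm is optimistic only on average over time: it uses a bonus of either sign, and its errors cancel between epochs. We also improve the distribution-dependent bound of Chen et al.\ (2016). Its factor $K$ becomes $\ln^2(2K)$ with the same oracle, and disappears if an explicit index can be maximized.
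\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit (MAB), a player repeatedly chooses among $m$ arms with unknown reward distributions. Her regret is what she loses in $T$ rounds compared with always playing the best arm. The optimal regret is known up to constants: it is $\Theta(\sqrt{mT})$ in the worst case~\cite{auer,moss}, and it is logarithmic in $T$ on a fixed instance~\cite{lai}.

In a combinatorial multi-armed bandit (CMAB), the player chooses a set of at most $K$ arms, called a super arm, and sees the outcome of each of them. Chen, Hu, Li, Li, Liu and Lu~\cite{chen} let the reward be any monotone function of independent outcomes with values in $[0,M]$. Examples are the largest outcome and a nonlinear utility of the sum. The expected reward then depends on whole distributions. Their algorithm \texttt{SDCB} gives an offline oracle a distribution that stochastically dominates the truth. Their main theorem bounds its regret, up to an additive $O(Mm)$, by
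\begin{equation}\label{eq:old}
O\big(M\sqrt{mKT\ln T}\big)\qquad\text{and}\qquad O\Big(M^2K\sum_i\frac{\ln T}{\Delta_{i,\min}}\Big),
\end{equation}
where $\Delta_{i,\min}$ is the smallest positive gap of a super arm containing $i$. Recent results of Hu and Ghuge~\cite{hu} and of Zhuo and Nagarajan~\cite{zhuo} replace the first bound by $O(M\sqrt{mT}\ln^{3/2}T)$ for $T\ge m$. The known lower bound is $\Omega(M\sqrt{mT})$.

We show that neither is tight, and that the answer is $M\sqrt{mT\ln(2K)}$. The bound of~\cite{hu,zhuo} has three logarithms under the square root. One pays for dominance with high probability. A second comes from summing squared errors of order $1/k$ over the sample sizes $k$. A third counts the quantile scales of a distribution. We remove the first two by giving up dominance. We reduce the third to $\ln(2K)$ and prove that this is necessary.

Our contributions are:
(a) an algorithm that uses the oracle of~\cite{chen} and has regret $O(M\sqrt{mT\ln(2K)})$ once $T\ge mK^4\ln^3(2K)$ (Theorem~\ref{thm:main});
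(b) the same bound for every $T$, given a stronger oracle (Theorem~\ref{thm:all});
(c) distribution-dependent bounds in which the factor $K$ in~\eqref{eq:old} becomes $1$ or $\ln^2(2K)$, depending on the oracle (Theorem~\ref{thm:gap}); and
(d) a matching minimax lower bound for all $m\ge2$, $K$ and $T$ (Theorem~\ref{thm:lower}).

\paragraph{Related Work.}
The closest works are~\cite{chen,hu,zhuo}. The last two follow Agarwal et al.~\cite{agarwal} and also cover adaptive probing policies, which we do not consider. They shift an empirical distribution function by a multiple of its standard deviation. This device is due to Guo et al.~\cite{guo19,guo21}, and we use a shift of the same shape.

For rarely observed arms we use a confidence radius in the style of MOSS~\cite{moss}, which Ye et al.~\cite{ye} adapted to linear CMAB. A recent preprint on linear bandits~\cite{stags} also removes a logarithm by a cancellation across stages, with a randomized algorithm and a linear optimization oracle.

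Several works reduce the dependence on $K$ when the expected reward is a function of the means~\cite{combes,degenne,merlis,liu}. The index in Theorem~\ref{thm:gap}(i) has the form of ESCB~\cite{combes}, whose analyses in~\cite{degenne,liu} lose a power of $\ln K$. Liu et al.~\cite{liu} avoid this loss with a different index, at the price of a union bound over all super arms. We pay neither cost. Theorem~\ref{thm:gap}(ii) is a fairly direct combination of our lemmas with the shift of~\cite{guo21} and the counting method of~\cite{liu}.

Our lower bound arranges the arms in groups, as in the model of Chen, He and Zhang~\cite{chz}. It hides the best group by Wyner's soft-covering argument~\cite{wyner}.

\section{Setup and Notation}\label{sec:setup}

\paragraph{Problem Formulation.}
We use the model of~\cite{chen}. There are $m$ arms and a family $\calF\subseteq2^{[m]}$ of super arms, each of size at most $K\le m$. Every arm lies in some super arm. In each round the player picks $S\in\calF$, and a fresh vector $X\in[0,1]^m$ is drawn from an unknown distribution $D$. She observes $(X_i)_{i\in S}$ and earns $R(X,S)$, a known measurable function of these observations.

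Let $r_D(S)=\E_{X\sim D}R(X,S)$, and let $S^*$ maximize it. If $S_t$ is played in round $t$, the $\alpha$-approximation regret is
\[
\reg_\alpha(T)=\sum_{t=1}^T\E\big[\alpha r_D(S^*)-r_D(S_t)\big],\qquad 0<\alpha\le1 .
\]
The gap of $S$ is $\Delta_S=(\alpha r_D(S^*)-r_D(S))_+$. Let $E_{\mathrm B}$ be the set of arms that lie in a super arm with positive gap. For $i\in E_{\mathrm B}$, let $\Delta_{i,\min}$ be the least such gap. We set $J=\lceil\log_2(2K)\rceil$, so that $2K\le2^J<4K$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and we have not optimized them.

\paragraph{Assumptions.}
We make exactly the assumptions under which~\eqref{eq:old} was proved.

\begin{assumption}[Independence]\label{a1}
$D=D_1\times\dots\times D_m$.
\end{assumption}
\begin{assumption}[Boundedness]
$R$ takes values in $[0,M]$.
\end{assumption}
\begin{assumption}[Monotonicity]\label{a3}
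$R(x,S)$ is nondecreasing in each coordinate of $x$.
\end{assumption}

\paragraph{Computation Oracle.}
The \emph{standard oracle} takes a product $P$ of finitely supported distributions. It returns a super arm $\mathsf{Oracle}(P)$ whose expected reward under $P$ is at least $\alpha\max_{S\in\calF}r_P(S)$.

\section{Replay-SD Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} stores the number $T_i$ of observations of arm $i$, and their empirical distribution $\hat D_i$ with cumulative distribution function (CDF) $\hat F_i$. If $T_i=0$, then $\hat D_i$ is the point mass at $0$. For $u\in[0,1]$ and real $s$, let
\[
\sigma(u)=\sqrt{\min\{u,1-u\}},\qquad \Psi_s(u)=\min\{1,(u-s\sigma(u))_+\}.
\]
The map $\Psi_s$ is continuous and fixes $0$ and $1$. It is also nondecreasing: for $s\ge0$ it is convex with a minimum at $0$, and $\Psi_{-s}(u)=1-\Psi_s(1-u)$. So $\Psi_s\circ\hat F_i$ is a CDF supported on the observed outcomes. This distortion is optimistic if $s>0$ and pessimistic if $s<0$.

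\begin{algorithm}[t]
\caption{\texttt{Replay-SD} (replay with signed distortion)}\label{alg:main}
\begin{algorithmic}[1]
\STATE $a\leftarrow66$
\FOR{epoch $\ell=0,1,2,\dots$}
\STATE Discard all observations, but keep the list $A_1,\dots,A_{2^\ell-1}$ of super arms chosen so far
\STATE Play $A_1,\dots,A_{2^\ell-1}$ once each, updating $T_i$ and $\hat F_i$
\STATE $N\leftarrow2^\ell/m$, and $n_i\leftarrow\max\{N,T_i\}$ for each $i$\label{line:n}
\STATE $\rho_0\leftarrow1$, and $\rho_k\leftarrow\sqrt{2\ln(2KN/k)/k}$ for $1\le k<N$
\FOR{step $t=2^\ell,\dots,2^{\ell+1}-1$}
\STATE For each $i$, let $\uD_i$ have the CDF with $\uF_i(1)=1$ and, for $0\le x<1$,
\[
\uF_i(x)=\begin{cases}
\big(\hat F_i(x)-\rho_{T_i}-a/\sqrt N\big)_+ & \text{if }T_i<N,\\[2pt]
\Psi_{s_i}(\hat F_i(x)),\quad s_i=a/\sqrt{T_i}-1/\sqrt{n_i}, & \text{if }T_i\ge N
\end{cases}
\]
\STATE $A_t\leftarrow\mathsf{Oracle}(\uD)$, where $\uD=\uD_1\times\dots\times\uD_m$\label{line:oracle}
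\STATE Play $A_t$, updating $T_i$ and $\hat F_i$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The negative part of $s_i$ removes the harmonic sum. Once $T_i$ is a large multiple of $n_i$, arm $i$ is treated pessimistically and is rarely overestimated. Its squared overestimates therefore add up to $O(1)$ per quantile scale in each epoch.

As a result $S^*$ may be underestimated. The replay controls this loss, because it makes $n_i$ independent of the data in use. Let $n_{i,\ell}$ be the value of $n_i$ in epoch $\ell$. In that epoch, noise and pessimism cost an arm of $S^*$ at most $33/\sqrt{n_{i,\ell}}$ per step in expectation, times a fixed weight. The positive part of $s_i$ gains at least $66/\sqrt{n_{i,\ell+1}}$, times the same weight. Since the number of steps doubles, the gain in one epoch pays for the loss in the next.

\paragraph{Regret Bounds.}
The algorithm does not need to know $T$, $M$ or $\alpha$.

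\begin{theorem}\label{thm:main}
With any standard oracle, Algorithm~\ref{alg:main} satisfies, for all $T\ge1$,
\[
\reg_\alpha(T)=O\Big(M\sqrt{mT\ln(2K)}+MmK^2\ln^2(2K)\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:a}. The second term comes from linearizing the reward, and the first term dominates it when $T\ge mK^4\ln^3(2K)$. For shorter horizons the bounds of~\cite{chen,hu,zhuo} can be smaller. We do not know whether a polynomial-time algorithm with the standard oracle can avoid this term.

\section{Bounds for All Horizons and for Fixed Distributions}\label{sec:more}

No linearization is needed if the offline problem can be solved with a price on each arm. The algorithm \texttt{Replay-Price} is Algorithm~\ref{alg:main} with two changes. Line~\ref{line:n} sets $n_i\leftarrow T_i$. Line~\ref{line:oracle} lets $A_t$ maximize, over $S\in\calF$,
\begin{equation}\label{eq:price}
r_{\hat D}(S)+\sum_{i\in S}c_i,\qquad c_i=M\sqrt{\frac{J2^\ell}{m}}\Big(\frac{3000}{T_i+1}-\frac1{n_i+1}\Big),
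\end{equation}
where $\hat D=\hat D_1\times\dots\times\hat D_m$. This can be done by enumeration, but the standard oracle does not provide it.

\begin{theorem}\label{thm:all}
\texttt{Replay-Price} satisfies $\reg_1(T)=O\big(M\sqrt{mT\ln(2K)}\big)$ for all $T\ge1$.
\end{theorem}

\paragraph{Distribution-Dependent Bounds.}
These use two other rules, without replay. Both play a super arm containing arm $i$ in round $i\le m$, and both keep all observations.

\begin{theorem}\label{thm:gap}
(i) Suppose that in each round $t>m$ the player maximizes over $\calF$ the index
\[
U_t(S)=r_{\hat D}(S)+110M\Big(\sum_{i\in S}\frac{\ln t}{T_i}\Big)^{1/2}.
\]
Then for all $\alpha$ and $T$,
\[
\reg_\alpha(T)\le O\Big(M^2\sum_{i\in E_{\mathrm B}}\frac{\ln T}{\Delta_{i,\min}}\Big)+\alpha M(m+1).
\]
(ii) Suppose that she instead plays $\mathsf{Oracle}(\uD)$ for a standard oracle, where $\uF_i(1)=1$ and
\[
\uF_i(x)=\sin^2\Big(\Big(\arcsin\sqrt{\hat F_i(x)}-2\sqrt{(\ln t)/T_i}\Big)_+\Big),\qquad 0\le x<1 .
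\]
Then the same bound holds with its first term multiplied by $\ln^2(2K)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:b}. The order of the coefficient of $\ln T$ in (i) is optimal already for singleton super arms~\cite{lai}.

\section{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all $m\ge2$, $1\le K\le m$ and $T\ge1$, there are $\calF$ and $R$ with the following property. For every algorithm there is a distribution $D$ such that Assumptions~\ref{a1}--\ref{a3} hold and
\[
\reg_1(T)=\Omega\Big(M\min\big\{T,\sqrt{mT\ln(2K)}\big\}\Big).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Each arm hides one sign at each of $\Theta(\ln K)$ quantile scales. A bounded monotone reward can measure the correlation between the signs of a group of arms and a given codeword. In the best group the signs form a word of a code used by the rewards. In all other groups they come from a second code. Two random codes are far apart, yet few samples cannot tell them apart, so the player must examine most groups at length. Appendix~\ref{app:c} gives the full proof.
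\end{proof}

Theorems~\ref{thm:all} and~\ref{thm:lower}, together with the trivial bound $MT$, give the minimax rate. They also show that the first term of Theorem~\ref{thm:main} is optimal for $\alpha=1$. We claim no lower bound for $\alpha<1$.

\section{Applications}

\paragraph{The $K$-MAX Problem.}
Here $R(x,S)=\max_{i\in S}x_i$, and any $K$ arms may be chosen. The polynomial-time approximation scheme in~\cite[Theorem~4]{chen} is a standard oracle with $\alpha=1-\epsilon$. For fixed $\epsilon>0$, Theorem~\ref{thm:main} therefore gives a polynomial-time algorithm with $(1-\epsilon)$-approximation regret $O(\sqrt{mT\ln(2K)}+mK^2\ln^2(2K))$.

\paragraph{Expected Utility Maximization.}
Here $R(x,S)=u(\sum_{i\in S}x_i)$ for a nondecreasing $u$ with values in $[0,M]$, not necessarily continuous. Theorem~\ref{thm:main} turns any offline $\alpha$-approximation algorithm into a learning algorithm whose regret grows as $\sqrt T$, with no factor of $\ln T$. The rewards in Theorem~\ref{thm:lower} are of neither type, so $\ln(2K)$ may be avoidable in these two problems.

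\appendix
\section*{Appendix}

By scaling we take $M=1$. The letter $C$ denotes an absolute constant that may change from line to line. Let $\G$ be the set of nondecreasing functions $g:[0,1]\to[0,1]$, and write $Pg=\int g\,dP$. The letter $I$ always denotes an initial interval, that is, $[0,x)$ or $[0,x]$ with $0\le x\le1$. For $g\in\G$ the sets $\{g\le y\}$ are initial intervals, and
\begin{equation}\label{eq:layer}
(Q-P)g=\int_0^1\big[P(g\le y)-Q(g\le y)\big]\,dy .
\end{equation}
We often use that $\Var_P(g)$ is concave in $P$.

\section{Missing Proofs from Section~\ref{sec:alg}}\label{app:a}

We first collect facts about product distributions, quantile blocks and empirical CDFs. We then bound the errors on the chosen and on the optimal super arm, and sum them over the epochs.

\subsection{Comparing Two Product Distributions}

\begin{lemma}\label{lem:product}
Let $f:[0,1]^S\to[0,1]$ be monotone, and let $P,Q$ be product distributions. Put $P_i^\lambda=(1-\lambda)P_i+\lambda Q_i$. Let $g_i^\lambda\in\G$ be the function of $x_i$ obtained by integrating $f$ against $\prod_{i'\ne i}P_{i'}^\lambda$. Then
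\begin{enumerate}
\item[(i)] $\E_Qf-\E_Pf=\int_0^1\sum_{i\in S}(Q_i-P_i)g_i^\lambda\,d\lambda$;
\item[(ii)] $\sum_{i\in S}\Var_{P_i^\lambda}(g_i^\lambda)\le1/4$;
\item[(iii)] $\E_Qf-\E_Pf\le\sum_{i\in S}\sup_I[P_i(I)-Q_i(I)]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The mean of $f$ under $\prod_iP_i^\lambda$ is a polynomial in $\lambda$, and the product rule gives (i). Under this measure, the variables $g_i^\lambda(X_i)-\E f$ are the projections of $f-\E f$ onto mutually orthogonal subspaces. So (ii) follows from Bessel's inequality and $\Var f\le1/4$. Part (iii) follows from (i) and~\eqref{eq:layer}.
\end{proof}

\subsection{Quantile Blocks}

Partition $[0,1]$ into the blocks $B_j=\{u:2^{-j-1}<\sigma(u)\le2^{-j}\}$ for $0\le j<J$, and $B_J=\{u:\sigma(u)\le2^{-J}\}$. Fix a distribution $P$. For $g\in\G$ put $p(y)=P(g\le y)$, and define
\[
\gamma_j(g)=\operatorname{Leb}\{y\in[0,1]:p(y)\in B_j\},\qquad w(g)=\int_0^1\sigma(p(y))\,dy .
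\]

\begin{lemma}\label{lem:blocks}
For $g,g'\in\G$:
\begin{enumerate}
\item[(i)] $w(g)\le\sum_{j=0}^J2^{-j}\gamma_j(g)\le2w(g)+2^{-J}$;
\item[(ii)] $\sum_{j=0}^J4^{-j}\gamma_j(g)^2\le16\Var_P(g)+4^{-J}$;
\item[(iii)] $|w(g)-w(g')|$ and each $|\gamma_j(g)-\gamma_j(g')|$ are at most $4\|g-g'\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is immediate from the definition of the blocks.

For (ii), the identity $1-g=\int_0^1\mathbf 1\{g\le y\}\,dy$ gives
\[
\Var_P(g)=\int_0^1\!\!\int_0^1\min\{p(y),p(y')\}\big(1-\max\{p(y),p(y')\}\big)\,dy\,dy' .
\]
The integrand is nonnegative. For $j<J$, it is at least $4^{-j}/8$ when $p(y)$ and $p(y')$ both lie in $B_j$ and on the same side of $1/2$. Such pairs have measure at least $\gamma_j^2/2$. Sum over $j<J$ and use $\gamma_J\le1$.

For (iii), let $\delta=\|g-g'\|_\infty$ and $p'(y)=P(g'\le y)$. Then $p'(y-\delta)\le p(y)\le p'(y+\delta)$. If $B=[b,1]$ or $B=(b,1]$, replacing $p$ by $p'$ therefore changes $\operatorname{Leb}\{y\in[0,1]:p(y)\in B\}$ by at most $\delta$. Taking differences, the change is at most $2\delta$ for any interval $B$. Each $B_j$ is a union of at most two disjoint intervals. Also $\sigma=\int_0^1\mathbf 1\{\sigma>c\}\,dc$, and each set $\{\sigma>c\}$ is an interval.
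\end{proof}

\subsection{Empirical CDFs}

Fix an epoch. We may generate the successive observations of arm $i$ by applying the quantile function of $D_i$ to an infinite i.i.d.\ uniform sequence. These sequences are independent of the earlier epochs, which determine every $n_i$.

Let $G_k$ be the empirical CDF of the first $k$ uniform variables of an arm, and let
\[
W_{k,j}=2^j\sup\{|G_k(u)-u|:\sigma(u)\le2^{-j}\},\qquad k\ge1,\quad 0\le j\le J .
\]
We set $W_{0,0}=1$, and we add the arm as a superscript when needed. If $T_i=k\ge1$ and $D_i(I)=u$, then $\hat D_i(I)$ is $G_k(u)$ or its left limit. So almost surely $|\hat D_i(I)-u|\le2^{-j}W_{k,j}$ for all $I$ with $\sigma(u)\le2^{-j}$.

Empirical measures form a reverse martingale in $k$. A nonnegative convex function $\varphi_k$ of the $k$-th empirical measure, the same function for all $k$, is thus a reverse submartingale. Doob's inequality gives
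\begin{equation}\label{eq:doob}
\E\sup_{k\ge n}\varphi_k^2\le4\E\varphi_n^2\qquad(n=1,2,\dots).
\end{equation}

\begin{lemma}\label{lem:moments}
For real $n\ge1$ and integer $k\ge1$:
\begin{enumerate}
\item[(i)] $\E\sup_{k'\ge n}W_{k',j}^2\le64/n$;
\item[(ii)] $\E W_{k,j}^4\le C(k^{-2}+4^jk^{-3})$;
\item[(iii)] $\xi:=\max_{0\le k'<N}(W_{k',0}-\rho_{k'})_+$ satisfies $\E\xi\le3/(K\sqrt N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v=\min\{4^{-j},1/2\}$. The supremum in $W_{k,j}$ runs over $[0,v]\cup[1-v,1]$, and the two parts are symmetric. The process $(G_k(u)-u)/(1-u)$ is a martingale in $u$. Doob's inequality and the binomial moments give
\[
\E\sup_{u\le v}|G_k(u)-u|^2\le\frac{4v}{k(1-v)}\le\frac{8v}k,\qquad
\E\sup_{u\le v}|G_k(u)-u|^4\le C\Big(\frac{v^2}{k^2}+\frac v{k^3}\Big).
\]
This proves (ii) and $\E W_{k,j}^2\le16/k$. Then~\eqref{eq:doob} gives (i).

For (iii) we use the DKW inequality $\Pr[W_{k,0}>x]\le2e^{-2kx^2}$~\cite{massart}. Let $q\in\{1,2,4,\dots\}$ with $q<N$, and put $\rho=\sqrt{\ln(KN/q)/q}$. Then $\rho_k\ge\rho$ whenever $q\le k<\min\{2q,N\}$. By~\eqref{eq:doob},
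\[
\E\sup_{k\ge q}(W_{k,0}-\rho)_+^2\le4\int_0^\infty4x\,e^{-2q\rho^2-2qx^2}dx=\frac{4q}{K^2N^2}.
\]
Summing over $q$ gives $\E\xi^2\le8/(K^2N)$.
\end{proof}

\subsection{Technical Lemmas}

In this subsection we fix an epoch $\ell$ with $N\ge K^2$. It has $mN$ steps. At a given step, call arm $i$ \emph{young} if $T_i<N$ and \emph{mature} otherwise. A mature arm has $T_i\ge n_i\ge N$ and $|s_i|\le a/\sqrt N$. For arm $i$, the quantities $\gamma_j$ and $w$ are taken with $P=D_i$. Put
\[
V_{k,j}=W_{k,j}+W_{k,0},\qquad\eta=2a^2K/N .
\]

The clipping in $\Psi_s$ changes its value by at most $s^2/4$, and $|\sigma(\hat u)-\sigma(u)|\le|\hat u-u|^{1/2}$. Hence
\[
|\Psi_s(\hat u)-u+s\sigma(u)|\le s^2/4+|\hat u-u|+|s|\,|\hat u-u|^{1/2}.
\]
The last term is at most $2^{J-2}s^2+2^{-J}|\hat u-u|$. So a mature arm with $T_i=k$ satisfies
\begin{equation}\label{eq:lin}
\big|D_i(I)-\uD_i(I)-s_i\sigma(D_i(I))\big|\le2^{-j}V^i_{k,j}+\eta\qquad\text{whenever }D_i(I)\in B_j .
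\end{equation}

\begin{lemma}[The chosen super arms]\label{lem:chosen}
Summing over the steps of the epoch,
\[
\sum_t\E\big(r_{\uD}(A_t)-r_D(A_t)\big)_+\le C\big(m\sqrt{NJ}+mK^2\big).
\]
\end{lemma}
\begin{proof}
Condition on the earlier epochs. For $k\ge n_i$ let
\[
Y^i_{k,j}=\Big(V^i_{k,j}+\frac a{\sqrt k}-\frac1{2\sqrt{n_i}}\Big)_+ .
\]
On $B_j$ we have $\sigma\le2^{-j}$, and also $\sigma>2^{-j-1}$ unless $j=J$. For a mature arm with $T_i=k$ and $D_i(I)\in B_j$, \eqref{eq:lin} thus gives
\[
D_i(I)-\uD_i(I)\le2^{-j}Y^i_{k,j}+\eta+\frac1{K\sqrt N},
\]
where the last term covers the case $j=J$. For a young arm with $T_i=k$, we have $D_i(I)-\uD_i(I)\le H^i_k:=W^i_{k,0}+\rho_k+a/\sqrt N$.

Apply Lemma~\ref{lem:product} with $f=R(\cdot,A_t)$, $P=D$ and $Q=\uD$. By concavity, $\Var_{P_i^\lambda}\ge(1-\lambda)\Var_{D_i}$. So Lemmas~\ref{lem:product}(ii) and~\ref{lem:blocks}(ii) give
\[
\sum_{i\in A_t}\sum_j4^{-j}\gamma_j(g_i^\lambda)^2\le\frac4{1-\lambda}+K4^{-J}\le\frac5{1-\lambda}.
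\]
Now use Lemma~\ref{lem:product}(i), \eqref{eq:layer}, the Cauchy--Schwarz inequality and $\int_0^1\sqrt{5/(1-\lambda)}\,d\lambda\le5$. We get
\begin{equation}\label{eq:chosen}
r_{\uD}(A_t)-r_D(A_t)\le5\Big(\sum_{\text{mature }i\in A_t}\ \sum_j(Y^i_{T_i,j})^2\Big)^{1/2}+\sum_{\text{young }i\in A_t}H^i_{T_i}+K\eta+\frac1{\sqrt N}.
\end{equation}

Each pair $(i,T_i)$ with $i\in A_t$ occurs at most once in the epoch. We have $(x-c)_+^2\le x^4/c^2$ for $c>0$, and $4^j\le16K^2\le16k$ for $k\ge n_i$. Lemma~\ref{lem:moments}(ii) therefore gives
\[
\sum_{k\ge n_i}\E(Y^i_{k,j})^2\le4n_i\sum_{k\ge n_i}\E\big(V^i_{k,j}+a/\sqrt k\big)^4\le Cn_i\sum_{k\ge n_i}k^{-2}\le C .
\]
By Cauchy--Schwarz and Jensen's inequality, the first terms of~\eqref{eq:chosen} have expected sum at most $C\sqrt{mN\cdot mJ}$. The second terms have expected sum at most
\[
\sum_i\sum_{0\le k<N}\E H^i_k\le Cm\sqrt N\Big(1+\int_0^1\sqrt{\ln(2K/y)/y}\,dy\Big)\le Cm\sqrt{NJ}.
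\]
The remaining terms sum to $2a^2mK^2+m\sqrt N$.
\end{proof}

For $i\in S^*$, let $g_i$ be obtained by integrating $R(\cdot,S^*)$ against $D$ in all coordinates except $i$. Put $w_i=w(g_i)\in[0,1]$. These weights are deterministic and do not depend on the epoch. Let $u_{i,\ell}=\E[n_{i,\ell}^{-1/2}]$.

\begin{lemma}[The optimal super arm]\label{lem:optimal}
At each step of the epoch,
\[
\E\big[r_D(S^*)-r_{\uD}(S^*)\big]\le\sum_{i\in S^*}w_i\,(33u_{i,\ell}-66u_{i,\ell+1})+C\Big(\frac1{\sqrt N}+\frac{K^2}N\Big).
\]
\end{lemma}
\begin{proof}
All sums over $i$ run over $S^*$. For a mature arm let $Q_i=\uD_i$. For a young arm let $s_i=a/\sqrt N$, and define $Q_i$ by $Q_i(I)=\Psi_{s_i}(D_i(I))$. Since $\Psi_s(u)\ge(u-s)_+$ for $s\ge0$, every arm satisfies $\uD_i(I)\le Q_i(I)+\xi^i$. Lemmas~\ref{lem:product}(iii) and~\ref{lem:moments}(iii) give
\begin{equation}\label{eq:young}
\E\big[r_Q(S^*)-r_{\uD}(S^*)\big]\le3/\sqrt N .
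\end{equation}

Let $\bar V_{ij}=\sup_{k\ge n_i}V^i_{k,j}$. Given the earlier epochs, its $L^2$ norm is at most $16/\sqrt{n_i}$, by Lemma~\ref{lem:moments}(i). Inequality~\eqref{eq:lin} holds with $Q_i$ and $\bar V_{ij}$ in place of $\uD_i$ and $V^i_{k,j}$. This includes young arms, for which only the clipping error is present. By~\eqref{eq:layer}, every $g\in\G$ satisfies
\begin{equation}\label{eq:first}
(Q_i-D_i)g\ge s_iw(g)-\sum_j2^{-j}\gamma_j(g)\bar V_{ij}-\eta .
\end{equation}

Put $z_i=a/\sqrt N+\sum_j2^{-j}\bar V_{ij}$ and $z=\sum_iz_i$. Then $\sup_I|Q_i(I)-D_i(I)|\le z_i$ and $\E z^2\le CK^2/N$. Take $g_i^\lambda$ from Lemma~\ref{lem:product} with $f=R(\cdot,S^*)$ and $P=D$, so that $g_i^0=g_i$. Part (iii) of that lemma, applied in both directions with $x_i$ fixed, shows $\|g_i^\lambda-g_i\|_\infty\le z$.

Use~\eqref{eq:first} with $g=g_i^\lambda$. By Lemma~\ref{lem:blocks}(iii), replacing $g_i^\lambda$ by $g_i$ on its right side costs at most $4zz_i$. Lemma~\ref{lem:product}(i) then yields
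\begin{equation}\label{eq:second}
r_Q(S^*)-r_D(S^*)\ge\sum_i\Big(s_iw_i-\sum_j2^{-j}\gamma_j(g_i)\bar V_{ij}\Big)-K\eta-4z^2 .
\end{equation}
The numbers $\gamma_j(g_i)$ are deterministic. By Lemma~\ref{lem:blocks}(i), the sum over $j$ has mean at most $32w_iu_{i,\ell}+8/(K\sqrt N)$. Finally $n_{i,\ell+1}\ge\max\{N,T_i\}$, so $s_i\ge66n_{i,\ell+1}^{-1/2}-n_{i,\ell}^{-1/2}$ for young and mature arms alike. Take expectations in~\eqref{eq:second} and combine with~\eqref{eq:young}.
\end{proof}

\subsection{Finishing the Proof of Theorem~\ref{thm:main}}

Let $\calR(t)=\sum_{t'\le t}\E[\alpha r_D(S^*)-r_D(A_{t'})]$. Every epoch, complete or not, plays a prefix of $A_1,A_2,\dots$ of deterministic length. Epoch $\ell$ does not start before round $2^\ell$. Hence
\begin{equation}\label{eq:prefix}
\reg_\alpha(T)\le\sum_{\ell:\,2^\ell\le T}\ \max_{0\le t<2^{\ell+1}}\calR(t).
\end{equation}
The oracle guarantees $r_{\uD}(A_t)\ge\alpha r_{\uD}(S^*)$, so
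\[
\alpha r_D(S^*)-r_D(A_t)\le\alpha\big[r_D(S^*)-r_{\uD}(S^*)\big]+\big[r_{\uD}(A_t)-r_D(A_t)\big].
\]

Let $\ell_0$ be the first epoch with $N\ge K^2$. Fewer than $2^{\ell_0}<2mK^2$ steps precede it. Suppose step $t$ lies in epoch $\ell_1\ge\ell_0$, and sum Lemma~\ref{lem:optimal} over the steps $2^{\ell_0},\dots,t$. Dropping the negative terms of the last epoch, the coefficient of $w_i$ is at most
\[
\sum_{\ell=\ell_0}^{\ell_1}33\cdot2^\ell u_{i,\ell}-\sum_{\ell=\ell_0}^{\ell_1-1}66\cdot2^\ell u_{i,\ell+1}=33\cdot2^{\ell_0}u_{i,\ell_0}\le66mK .
\]
We also have $\sum_iw_i\le K$. The other terms in Lemmas~\ref{lem:chosen} and~\ref{lem:optimal} total at most $C(\sqrt{m2^\ell J}+mK^2)$ in epoch $\ell$. Writing $\ln_+x=(\ln x)_+$, we conclude that for all $t\ge1$,
\[
\calR(t)\le C\sqrt{mtJ}+CmK^2\Big(1+\ln_+\frac t{mK^2}\Big).
\]
Insert this in~\eqref{eq:prefix}, using $\calR(t)\le t$ instead for $\ell<\ell_0$. With $x=T/(mK^2)$ we get
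\[
\reg_\alpha(T)\le C\sqrt{mTJ}+CmK^2(1+\ln_+x)^2 .
\]
Now $\ln_+x\le2\ln K+\ln_+(x/K^2)$, and $mK^2\ln_+^2(x/K^2)\le CmK\sqrt x=C\sqrt{mT}$. This proves the theorem. \qed

\section{Missing Proofs from Section~\ref{sec:more}}\label{app:b}

\subsection{A Divergence for Monotone Functions}

For distributions $P,Q$ on $[0,1]$, define
\[
\dd(P,Q)=\sup_{g\in\G}\frac{(Pg-Qg)^2}{\Var_{(P+Q)/2}(g)+1/K}.
\]
The variance is at least $(Pg-Qg)^2/4$, so $\dd\le4$. Moreover $\dd$ is jointly convex, because $x^2/y$ is convex and nonincreasing in $y>0$, and the variance is concave.

\begin{lemma}\label{lem:tensor}
For product distributions $P,Q$ and every $S\in\calF$,
\[
|r_Q(S)-r_P(S)|\le2\Big(\sum_{i\in S}\dd(P_i,Q_i)\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\mu=\min\{\lambda,1-\lambda\}$. By concavity, $\Var_{P_i^\lambda}\ge2\mu\Var_{P_i^{1/2}}$. Lemma~\ref{lem:product}(ii) gives
\[
\sum_{i\in S}\big(\Var_{P_i^{1/2}}(g_i^\lambda)+1/K\big)\le\frac1{8\mu}+1 .
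\]
Apply Cauchy--Schwarz in Lemma~\ref{lem:product}(i), and use $\int_0^1\big((8\mu)^{-1/2}+1\big)\,d\lambda=2$.
\end{proof}

Let $Z_k=Z^i_k$ be the divergence $\dd$ between $D_i$ and the empirical distribution of its first $k$ observations.

\begin{lemma}\label{lem:conc}
For $k\ge1$ and $x\ge0$, we have $\Pr[kZ_k>96(J\ln3+x)]\le e^{-x}$. For integers $n\ge0$, the $L^2$ norm of $\sup_{k\ge n}Z_k$ is at most $1000J/(n+1)$.
\end{lemma}
\begin{proof}
We first bound sums of random signs against monotone vectors. Let $\varepsilon\in\{\pm1\}^k$ be uniform, and let $b=\lceil k/K\rceil$. Split $[k]$ into the segments $L_0=[1,b]$ and $L_j=(2^{j-1}b,2^jb]\cap[k]$ for $1\le j<J$, omitting empty ones. Let $\zeta_j\sqrt{|L_j|}$ be the largest absolute value of a partial sum of $\varepsilon$ from the start of $L_j$, and let $\Xi=\sum_j\zeta_j^2$. Hoeffding's maximal inequality gives $\Pr[\zeta_j\ge y]\le2e^{-y^2/2}$, so $\E e^{\zeta_j^2/4}\le3$. The $\zeta_j$ are independent, so $\E e^{\Xi/4}\le3^J$.

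Let $v\in[0,1]^k$ be nonincreasing, with first entry $v_{(j)}$ on $L_j$. Then $|L_0|v_{(0)}^2\le k/K+\|v\|_2^2$, and $|L_j|v_{(j)}^2\le2\sum_{l\in L_{j-1}}v_l^2$ for $j\ge1$. Summation by parts on each segment and Cauchy--Schwarz give
\begin{equation}\label{eq:abel}
\langle\varepsilon,v\rangle^2\le\Big(\sum_jv_{(j)}\zeta_j\sqrt{|L_j|}\Big)^2\le\Xi\,\big(3\|v\|_2^2+k/K\big).
\end{equation}

Next let $(X_l)$ and $(X_l')$ be independent samples of size $k$ from $D_i$, with empirical distributions $P$ and $P'$. By convexity, $\E e^{kZ_k/96}\le\E e^{k\dd(P,P')/96}$. Swap $X_l$ and $X_l'$ whenever $\varepsilon_l=-1$. This preserves the joint law and the pooled distribution $\bar P=(P+P')/2$. It turns $k(Pg-P'g)$ into $\sum_l\varepsilon_l(g(X_l)-g(X_l'))$.

Split the vectors $(g(X_l)-\bar Pg)_l$ and $(g(X_l')-\bar Pg)_l$ into positive and negative parts. This gives four vectors in $[0,1]^k$ whose squared norms sum to $2k\Var_{\bar P}(g)$. Each is nonincreasing along an ordering of $[k]$ that depends on the samples, but not on $g$ or $\varepsilon$. Let $\Xi_1,\dots,\Xi_4$ be the versions of $\Xi$ for these orderings. By~\eqref{eq:abel} and Cauchy--Schwarz, all $g\in\G$ satisfy
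\[
\Big(\sum_l\varepsilon_l(g(X_l)-g(X_l'))\Big)^2\le\Big(\sum_{p=1}^4\Xi_p\Big)\big(6k\Var_{\bar P}(g)+4k/K\big).
\]
So $k\dd\le6\sum_p\Xi_p$ after the swaps. Hence $\E e^{kZ_k/96}\le\frac14\sum_p\E e^{\Xi_p/4}\le3^J$, and Markov's inequality gives the tail bound.

The tail bound implies $\|Z_k\|_2\le96(J\ln3+\sqrt2)/k\le500J/(k+1)$. The second claim now follows from~\eqref{eq:doob} if $n\ge1$, and from $\dd\le4$ if $n=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

In epoch $\ell$ put $\epsilon=\sqrt{mJ/2^\ell}$, so that $c_i=\frac J\epsilon\big(\frac{3000}{T_i+1}-\frac1{n_i+1}\big)$. By Lemma~\ref{lem:tensor}, $|r_{\hat D}(S)-r_D(S)|\le\epsilon+\sum_{i\in S}Z^i_{T_i}/\epsilon$ for all $S\in\calF$. Since $A_t$ maximizes~\eqref{eq:price},
\begin{equation}\label{eq:split}
r_D(S^*)-r_D(A_t)\le2\epsilon+\sum_{i\in A_t}\big(Z^i_{T_i}/\epsilon+c_i\big)_++\sum_{i\in S^*}\big(Z^i_{T_i}/\epsilon-c_i\big).
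\end{equation}

Condition on the earlier epochs. Each pair $(i,T_i)$ enters the first sum at most once in the epoch, and $(x-c)_+\le x^2/c$ for $c>0$. By Lemma~\ref{lem:conc}, the expected total of the first sum is at most
\[
\frac1\epsilon\sum_i\frac{n_i+1}J\sum_{k\ge n_i}\E\Big(Z_k^i+\frac{3000J}{k+1}\Big)^2\le\frac{CmJ}\epsilon=C\sqrt{mJ2^\ell}.
\]
The terms $2\epsilon$ total $2\sqrt{mJ2^\ell}$.

Now put $u_{i,\ell}=\E[1/(n_{i,\ell}+1)]$. Since $n_{i,\ell}\le T_i\le n_{i,\ell+1}$, Lemma~\ref{lem:conc} gives, at each step,
\[
\E\big[Z^i_{T_i}/\epsilon-c_i\big]\le\sqrt{J2^\ell/m}\,\big(1001u_{i,\ell}-3000u_{i,\ell+1}\big).
\]
As $3000\ge2^{3/2}\cdot1001$, the negative terms of a complete epoch outweigh the positive terms of the next one. Over any prefix of the steps, the last sum in~\eqref{eq:split} therefore has expected total at most $1001K\sqrt{J/m}\le1001\sqrt{mJ}$.

Thus $\calR(t)\le C\sqrt{mtJ}$ with $\alpha=1$, and~\eqref{eq:prefix} completes the proof. \qed

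\subsection{Proof of Theorem~\ref{thm:gap}}

Write $T_i(t)$ for the counter at the start of round $t$. In each part we define when a round $t>m$ is \emph{good}, and show that this fails with probability at most $m/t^2$. The first $m$ rounds and the rounds that are not good then cost at most $\alpha(m+1)$ in expectation. It remains to sum $\Delta_{S_t}$ over the good rounds with $\Delta_{S_t}>0$.

\paragraph{Part (i).}
Call round $t$ good if $kZ_k^i\le96(J\ln3+3\ln t)$ for all $i$ and $1\le k<t$. Lemma~\ref{lem:conc} gives the required probability. Let $b_t(S)=55\big(\sum_{i\in S}(\ln t)/T_i(t)\big)^{1/2}$. Since $t>K$, we have $J\le3\log_2t$. In a good round, Lemma~\ref{lem:tensor} therefore gives $|r_{\hat D}(S)-r_D(S)|\le b_t(S)$, and so
\begin{equation}\label{eq:two}
r_D(S)+b_t(S)\le U_t(S)\le r_D(S)+3b_t(S)\qquad\text{for all }S\in\calF .
\end{equation}

Group the good rounds with positive gap into classes, according to the integer powers of two $L,\beta$ with $L\le\ln t<2L$ and $\beta\le b_t(S_t)<2\beta$. Fix a class, and let $t_0$ be its first round. For each $t$ in the class, \eqref{eq:two} gives $\Delta_{S_t}\le r_D(S^*)-r_D(S_t)\le6\beta$. It also shows that the bonus of $S_t$ was already small at time $t_0$:
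\[
r_D(S_t)+b_{t_0}(S_t)\le U_{t_0}(S_t)\le U_{t_0}(S_{t_0})\le r_D(S^*)+6\beta .
\]
Hence $b_{t_0}(S_t)\le12\beta$. With $\kappa=\beta^2/(2\cdot55^2L)$, we obtain
\[
\sum_{i\in S_t}\frac1{T_i(t)}\ge\kappa,\qquad\sum_{i\in S_t}\frac1{T_i(t_0)}\le288\kappa .
\]
So the arms with $T_i(t)<576\,T_i(t_0)$ contribute at least $\kappa/2$ to the first sum. Over the whole class, one arm contributes at most $1+\ln576<8$ in this way.

Only arms in $E_\beta=\{i\in E_{\mathrm B}:\Delta_{i,\min}\le6\beta\}$ are played in the class. It therefore has at most $16|E_\beta|/\kappa$ rounds, and costs at most $C|E_\beta|L/\beta$. The values of $L$ sum to at most $2\ln T$. For each $i$, the values $1/\beta$ with $i\in E_\beta$ sum to at most $12/\Delta_{i,\min}$. This proves (i).

\paragraph{Part (ii).}
Let $\phi(u)=\arcsin\sqrt u$ and $\varrho_k=2\sqrt{(\ln t)/k}$. Call round $t$ good if $\sup_u|\phi(G_k(u))-\phi(u)|\le\varrho_k$ for all arms and all $1\le k<t$.

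By Jensen's inequality, the binary relative entropy satisfies
\[
\mathrm{kl}(p,q)\ge-2\ln\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)=-2\ln\cos(\phi(p)-\phi(q))\ge(\phi(p)-\phi(q))^2 .
\]
Suppose that $G_k(u)=l/k$ and $\phi(l/k)-\phi(u)>\varrho_k$ for some $u$. Then $G_k(u_l)\ge l/k$ at the fixed point $u_l=\phi^{-1}(\phi(l/k)-\varrho_k)$. By Chernoff's bound this has probability at most $e^{-k\varrho_k^2}=t^{-4}$. Deviations in the other direction are symmetric. So round $t$ fails to be good with probability at most $m\sum_{k<t}2kt^{-4}\le m/t^2$.

Consider a good round and an arm with $T_i=k$. Let $p=D_i(I)$ and $q=\uD_i(I)$. Then $0\le\phi(p)-\phi(q)\le2\varrho_k$. On $[q,p]$ we have $1/\phi'\le2\sigma\le2\sqrt2\,\sigma(\frac{p+q}2)$, so $0\le p-q\le6\varrho_k\sigma(\frac{p+q}2)$. By~\eqref{eq:layer}, $|(\uD_i-D_i)g|\le6\varrho_kw(g)$, where $w$ is taken with $P=(D_i+\uD_i)/2$. Parts (i) and (ii) of Lemma~\ref{lem:blocks} give $w(g)^2\le16(J+1)(\Var_P(g)+1/K)$. Thus $\dd(D_i,\uD_i)\le CJ\varrho_k^2$.

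Lemma~\ref{lem:product}(iii) gives $r_{\uD}(S^*)\ge r_D(S^*)$, so $\Delta:=\Delta_{S_t}\le r_{\uD}(S_t)-r_D(S_t)$. By Lemma~\ref{lem:tensor}, $\Delta^2\le\Gamma\sum_{i\in S_t}1/T_i$ with $\Gamma=CJ\ln T$. The arms with $T_i>2K\Gamma/\Delta^2$ contribute at most $\Delta^2/2$ to the right side. Therefore
\[
\Delta\le\sum_{i\in S_t:\,T_i\le2K\Gamma/\Delta^2}\min\Big\{\Delta,\frac{2\Gamma}{T_i\Delta}\Big\}
\le\sum_{i\in S_t:\,T_i\le2K\Gamma/\Delta_{i,\min}^2}\min\Big\{\sqrt{\frac{2\Gamma}{T_i}},\frac{2\Gamma}{T_i\Delta_{i,\min}}\Big\}.
\]
Each pair $(i,T_i)$ occurs at most once. Comparing with the integral over $(0,2K\Gamma/\Delta_{i,\min}^2]$, arm $i$ contributes at most $(4+2\ln K)\Gamma/\Delta_{i,\min}$ in total. This proves (ii). \qed

\section{Missing Proofs from Section~\ref{sec:lower}}\label{app:c}

We prove Theorem~\ref{thm:lower}. With singleton super arms and Bernoulli outcomes, the minimax regret is $\Omega(\min\{T,\sqrt{mT}\})$ for $m\ge2$~\cite{auer}. So we may assume that $K$ exceeds a large absolute constant. Let $h=\Theta(\ln K)$ be the largest integer with $h4^h\le K/16$, and set
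\[
k=4^h,\qquad q=hk,\qquad G=\Big\lfloor\frac m{2k}\Big\rfloor\ge8,\qquad n=\max\Big\{q,\Big\lceil\frac{4T}G\Big\rceil\Big\},\qquad\delta=\frac1{\sqrt{1000n}} .
\]
Form $G$ disjoint groups of $k$ arms. At least $q$ arms remain. They always output $0$, and we call $q$ of them \emph{labels}.

\subsection{Distributions and Codes}

Fix points $0<x_1^-<x_1^+<\dots<x_h^-<x_h^+\le1$. For $\theta\in\{\pm1\}^{k\times h}$, let $P_\theta$ be the following product law on a group. Arm $i$ equals $x_j^\pm$ with probability $4^{-j}(1\pm\delta2^j\theta_{ij})$, and equals $0$ otherwise. This is valid because $\delta2^h<1$ and $\sum_j2\cdot4^{-j}<1$. Let $P_0$ be the same law with $\theta=0$, and let $\Lambda_\theta=dP_\theta/dP_0$. Then
\begin{equation}\label{eq:chi}
\E_0\Lambda_\theta^2=(1+2h\delta^2)^k\le e^{2q\delta^2}.
\end{equation}

\begin{lemma}\label{lem:codes}
There are lists $\mathcal C_0,\mathcal C_1$ of elements of $\{\pm1\}^{k\times h}$ such that
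\begin{enumerate}
\item[(i)] $|\langle\theta,\mathbf 1\rangle|\le q/4$ for every $\theta$ in either list;
\item[(ii)] $\langle\theta,c\rangle\le q/4$ for all $\theta\in\mathcal C_0$ and $c\in\mathcal C_1$;
\item[(iii)] the mixtures $\mu_b=|\mathcal C_b|^{-1}\sum_{\theta\in\mathcal C_b}P_\theta^{\otimes n}$, $b=0,1$, have total variation distance at most $1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fill each list with $L=\lceil e^{q/100}\rceil$ independent uniform elements. By Hoeffding's inequality, (i) or (ii) fails with probability at most $(4L+L^2)e^{-q/32}$. The density of $\mu_0-\mu_1$ with respect to $P_0^{\otimes n}$ is an average of $L$ i.i.d.\ centered random functions. By~\eqref{eq:chi}, its expected squared $L^2$ norm is at most $2e^{2nq\delta^2}/L\le2e^{q/500-q/100}$. This norm bounds the total variation distance. Both estimates tend to $0$ as $q\to\infty$, so suitable lists exist for large $K$.
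\end{proof}

\subsection{Rewards}

For $c\in\mathcal C_1$, define $f_{c,i}(0)=0$ and $f_{c,i}(x_j^\pm)=2^j\big(3\pm\frac{1+c_{ij}}2\big)$. The two values at level $j$ lie in $[2^{j+1},2^{j+2}]$, so $f_{c,i}$ extends to a nondecreasing function on $[0,1]$. For the outcomes $X$ of a group, let
\[
Y_c=q^{-1/2}\sum_{i=1}^k\big(f_{c,i}(X_i)-\E_0f_{c,i}\big).
\]
Direct computation gives $\E_\theta Y_c=\delta q^{-1/2}\langle\theta,\mathbf 1+c\rangle$. By Lemma~\ref{lem:codes}, this is at least $\frac34\delta\sqrt q$ if $\theta=c$, and at most $\frac12\delta\sqrt q$ if $\theta\in\mathcal C_0$.

We have $\E_0f_{c,i}^2\le32h$ and $0\le f_{c,i}\le4\sqrt k$ on the support. Hence
\[
\E_0Y_c^4\le q^{-2}\big(k\cdot16k\cdot32h+3(32q)^2\big)\le60^2 .
\]
Let $\chi$ denote clipping to $[-B,B]$, where $B=2000$. Then $|y-\chi(y)|\le y^2/B$. By~\eqref{eq:chi}, $\E_0(\Lambda_\theta-1)^2\le4q\delta^2$. So Cauchy--Schwarz gives
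\begin{equation}\label{eq:clip}
\big|\E_\theta\chi(Y_c)-\E_0\chi(Y_c)-\E_\theta Y_c\big|=\big|\E_0[(\Lambda_\theta-1)(\chi(Y_c)-Y_c)]\big|\le\frac{120\,\delta\sqrt q}B\le\frac{\delta\sqrt q}{16}.
\end{equation}

Index the labels by the pairs $(i,j)$. For each group and each $c\in\mathcal C_1$, put into $\calF$ the union of the group and the labels with $c_{ij}=1$. This set has size at most $k+q\le K$, and it determines $c$. Its reward is
\[
\frac12+\frac{\chi(Y_c)-\E_0\chi(Y_c)}{4B},
\]
which is monotone and lies in $[0,1]$. Each arm outside the groups also forms a singleton super arm with reward $0$.

Suppose one group has its parameter in $\mathcal C_1$ and all others have theirs in $\mathcal C_0$. By~\eqref{eq:clip}, every super arm that does not contain the first group has gap at least $\delta\sqrt q/(32B)$.

\subsection{Finishing the Proof of Theorem~\ref{thm:lower}}

Fix an algorithm. Under $\mathbb P$, the groups draw their parameters independently and uniformly from $\mathcal C_0$. Under $\mathbb P_g$, group $g$ draws from $\mathcal C_1$ instead. Let $N_g$ count the rounds in which group $g$ is played. Some $g$ has $\E N_g\le T/G$ under $\mathbb P$, and then $\mathbb P[N_g<4T/G]\ge3/4$.

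Generate in advance a sequence of outcome vectors for each group, to be revealed one per play. The event $\{N_g<4T/G\}$ is determined by the first $n$ vectors of group $g$, the sequences of the other groups, and the randomness of the algorithm. The first $n$ vectors of group $g$ have law $\mu_0$ under $\mathbb P$ and $\mu_1$ under $\mathbb P_g$. The other data are independent of them and have the same law in both cases. By Lemma~\ref{lem:codes}(iii), $\mathbb P_g[N_g<4T/G]\ge1/2$.

On this event at least $T/2$ rounds avoid group $g$. So some product distribution in the support of the prior of $\mathbb P_g$ has
\[
\reg_1(T)\ge\frac T4\cdot\frac{\delta\sqrt q}{32B}=\Omega\big(T\sqrt{q/n}\big).
\]
If $n=q$, this is $\Omega(T)$. Otherwise $n\le8T/G$, and since $qG\ge hm/4$, it is $\Omega(\sqrt{hmT})$. \qed

\end{document}
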